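# Optimal Household Surveys for Learning Minimal Allocation Rules Under Partial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal allocation rule gives the smallest fraction of households in a block that must be treated for the block to reach a target outcome. Its existing theory assumes small, fully observed blocks. Surveys interview only a few households per block, and the other households still interfere. We determine the minimax excess risk of learning the rule from $B$ interviews, for every block size $n$ and for classes of rules of any pseudo-dimension $V$. With $b=B/V$, the risk is of order $(D/b)^{1/2}$, where the design effect $D$ depends on how the fieldwork is organized. If every block contributes the same number of households, then $D=\min\{n,(b/\log b)^{1/2}\}$. If the survey has $r$ waves, then $D=\min\{n^{1/(3^r-1)},b^{1/3^r}\}$ up to logarithmic factors. Thus, with order $\log\log n$ waves, $B$ interviews are worth as much as complete censuses of $B$ blocks, up to logarithmic factors. The procedures estimate neither a propensity score nor an outcome regression, and the lower bounds hold even in randomized experiments.

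**Keywords:** Causal inference, Demographic and Health Survey, Excess risk, Minimax rate, Sequential sampling

## 1 Introduction

### 1.1 Motivation: Sampled Households and Unsampled Neighbors

Park, Chen, Yu and Kang (2021) asked what fraction of the households in a Senegalese census block needs water and sanitation facilities for the block to meet a diarrhea target. They called the answer the optimal minimal allocation rule (OMAR) and estimated it from the Demographic and Health Survey (DHS). Their theory requires bounded block sizes, which they support by noting that the DHS samples a fixed number of households per block. That number is called the *take*.

A bounded take limits what the analyst sees, but it does not limit who interferes. A shared well is affected by every household nearby, so the relevant exposure is the coverage of the whole block. The survey measures this coverage with error, and sampling more blocks does not remove the resulting bias. Enumerating whole blocks removes it, at a cost of $n$ interviews per block.

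We ask how accurately the OMAR can be learned from $B$ interviews, and how those interviews should be allocated. The table gives the answer, with $b=B/V$. The first row is sharp up to constants and the others up to logarithmic factors.

| Survey | Design effect $D$ | Excess risk for large blocks |
|---|---|---|
| Best fixed take | $\min\{n,(b/\log b)^{1/2}\}$ | $(b\log b)^{-1/4}$ |
| One wave, variable take | $\min\{n^{1/2},b^{1/3}\}$ | $b^{-1/3}$ |
| Two waves | $\min\{n^{1/8},b^{1/9}\}$ | $b^{-4/9}$ |
| $r$ waves | $\min\{n^{1/(3^r-1)},b^{1/3^r}\}$ | $b^{-(1-3^{-r})/2}$ |
| At least $\log_3(1+\log n)$ waves | $1$ | $b^{-1/2}$ |

The last rate is also the minimax rate when all $nB$ households of $B$ blocks are observed.

### 1.2 Prior Works & Our Contribution

Regret bounds for policy learning under partial interference typically take clusters to be bounded in size and completely observed (Park et al., 2021; Zhang and Imai, 2023; Dal Torrione et al., 2026). Work on missing peers and sampled links studies identification and bias correction for spillover effects (Sojourner, 2013; Marray, 2024). We know of no earlier minimax theory for learning allocation rules from subsampled clusters.

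Three other literatures supply ideas that we use. First, Tian et al. (2017) and Vinayak et al. (2019) found the rates $1/m$ and $(m\log N)^{-1/2}$ for estimating the distribution of $N$ coin biases from $m$ tosses each. Our fixed-take result adapts their approach, polynomial approximation and moment matching, to monotone responses, covariate-dependent rules and sampling without replacement.

Second, adaptive replication helps in estimating a scalar functional of such a distribution (Lee and Valiant, 2021; Wang et al., 2022). Nested simulation refines measurements near a given threshold (Broadie et al., 2011; Giles and Haji-Ali, 2019). We borrow this refinement and the randomized telescoping sum of Rhee and Glynn (2015). We select among rules by pairwise tests, as in Birgé (2006).

Third, the exponents $(1-3^{-r})/2$ appear in the analysis of $r$-round derivative-free convex optimization by Duchi et al. (2018), specialized to one dimension. Our lower bound follows their strategy of nesting hypotheses across rounds. Their exponents deteriorate with the dimension. Here the dimension enters only through $B/V$, although the threshold is an unknown function in an arbitrary, possibly nonconvex class and the surveyor can neither set nor freely observe coverage.

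Our main contribution is Theorem 3.2, which gives the minimax risk jointly in the budget, the class dimension, the block size and the number of waves. Its upper bound rests on a contraction property that holds at each covariate value (Lemma 3.2). Its lower bound allows arbitrary stopping rules and return visits. Proposition 3.1 shows that monotonicity of the response, the shape constraint of Park et al. (2021), is what makes additional waves useful.

## 2 Setup

### 2.1 Review: Notation and Partial Interference

Blocks are independent and identically distributed, and interference is confined to blocks. A block has covariates $X$ and $n\ge2$ households, with treatments $A_j\in\{0,1\}$ and outcomes $Y_j\in[0,1]$. Let $S=\sum_jA_j$ and $\bar Y=n^{-1}\sum_jY_j$, and put
$$\mu(s,x)=E(\bar Y\mid S=s,X=x),\qquad e(s\mid x)=\Pr(S=s\mid X=x).$$
The target is $T\in(0,1)$. Constants $c,C>0$ may change from line to line and depend only on $T$ and the constant $\Gamma$ below. We write $\asymp$ for equality up to such constants and $\mathbb P_N$ for an average over $N$ blocks.

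### 2.2 Assumptions for Causal Identification and Estimation

**(A1) Identification:** $\mu(s,x)$ is the mean block outcome, given $X=x$, when $s$ households chosen at random are treated.

**(A2) Overlap:** $\Gamma^{-1}\le(n+1)e(s\mid x)\le\Gamma$ for all $s$ and $x$.

**(A3) Monotonic Response:** $\mu(s,x)$ is non-decreasing in $s$.

Assumption (A1) is used only for causal interpretation. It follows from consistency and conditional ignorability if interference is stratified. It also follows under arbitrary interference within blocks if the treatment vector is exchangeable given $X$. Assumption (A2) is overlap scaled to the number of coverage levels. We assume no smoothness and no margin condition, so the response may be flat or may jump at a herd-immunity threshold.

### 2.3 Problem Statement

Coverage $p\in[0,1]$ means treating $\min\{n,\lfloor(n+1)p\rfloor\}$ households at random. This is the fixed-number allocation of Hudgens and Halloran (2008). Let $\nu_x(p)$ be the resulting value of $\mu-T$. The OMAR is
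$$\theta^*(x)=\inf\{p:\nu_x(p)\ge0\},\qquad \inf\emptyset=1.$$
The excess risk of a rule $\theta$ with values in $[0,1]$ is
$$\mathcal E(\theta)=E\rho_X\{\theta(X)\},\qquad \rho_x(z)=\int_0^z\nu_x-\min_{u\in[0,1]}\int_0^u\nu_x .\tag{1}$$
Park et al. (2021) use (1) with $\nu_x(p)$ replaced by $E\mu\{\mathrm{Bin}(n,p),x\}-T$. We denote their excess risk by $\mathcal E_{\rm Ber}$ and treat it in Corollary 3.1.

Let $\Theta$ be a class of rules of pseudo-dimension at most $V\ge1$. That is, the sets $\{(x,y):y<\theta(x)\}$ have VC dimension at most $V$. We take $\Theta$ countable to avoid measurability issues.

The surveyor has an unlimited list of blocks and their covariates. An *interview* reveals $(A_j,Y_j)$ for a uniformly chosen new household in a selected block. A survey has budget $B$ if its expected number of interviews is at most $B$ under every law in the model. We assume $b=B/V\ge3$ and consider two kinds of survey.

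- A **fixed-take survey** interviews $m$ households in each of the first $N$ blocks.
- An **$r$-wave survey** selects, in each wave, finitely many blocks, new or previously visited, and gives each a stopping rule. These choices may use covariates, random numbers and all answers from earlier waves. A stopping rule may also use the answers from its own block, but not answers from other blocks in the current wave. The case $r=\infty$ includes every sequential survey.

For each kind, the minimax risk is
$$\sup_\Theta\ \inf_{\text{survey},\,\hat\theta}\ \sup\ E\,\mathcal E(\hat\theta),$$
where the inner supremum is over laws satisfying (A1)–(A3) with $\theta^*\in\Theta$. The estimate need not belong to $\Theta$. We write $\mathcal R(N,m)$ for a given fixed-take survey, $\mathcal R_{\rm fix}(B)=\min_{Nm\le B}\mathcal R(N,m)$, and $\mathcal R_r(B)$ for $r$ waves.

## 3 Estimation of the Optimal Minimal Allocation Rule

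### 3.1 A Fixed-Take Approach Via Risk Minimization

Let $Y$ be the outcome of one random household. Let $K_m$ be the number of treated households among the first $m$ in an independent random ordering of the block. Observing $(Y,K_m)$ takes at most $m+1$ interviews; see Section A.1. Draw $U\sim\mathrm{Unif}(0,1)$ independently and set
$$P=\frac{S+U}{n+1},\qquad \hat P_m=\frac{nK_m/m+U}{n+1}.$$
Given $X$, the coverage $P$ has a density between $1/\Gamma$ and $\Gamma$ on $[0,1]$. For every bounded function $F$ of $(X,S,U,K_1,\dots,K_n)$,
$$E\{(Y-T)F\mid X\}=E\{\nu_X(P)F\mid X\}.\tag{2}$$
Also $\hat P_n=P$, and the inequality of Hoeffding (1963) for sampling without replacement gives
$$\Pr(|\hat P_m-P|>t\mid X,S,U)\le2e^{-2mt^2}.\tag{3}$$

**Lemma 3.1.** *Let $\mathcal L(\theta)=E[(Y-T)1\{P<\theta(X)\}]$. Then $\Gamma^{-1}\mathcal E(\theta)\le\mathcal L(\theta)-\mathcal L(\theta^*)\le\Gamma\mathcal E(\theta)$.*

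Indeed, by (2) the middle term integrates $|\nu_X|$ between $\theta^*(X)$ and $\theta(X)$ against the density of $P$. Hence no nuisance function needs to be estimated, and the only difficulty is that $P$ is unobserved. With a fixed take, we replace the indicator by an unbiased estimate of a polynomial approximation to it and minimize the empirical loss. Section B.2 gives the construction.

### 3.2 A Multi-Wave Approach Via Pairwise Comparisons

Each wave improves a pilot rule $g$. Interviewing in a block stops once its coverage is known precisely relative to its distance from $g(X)$. Two rules are then compared using only the blocks whose coverage clearly lies between their recommendations.

**Algorithm 1 (One wave).** The inputs are $g$ and $\eta,\varepsilon\in(0,1]$. Let $\omega=\min(n,\varepsilon^{-2})$, let $L$ be the least positive integer with $4^L\ge\omega$, and put
$$\delta_l=2^{-l},\quad m_l=\min\{n,\lceil2\cdot4^l\log(3\omega)\rceil\},\quad\gamma=\eta/192,\quad w=\delta_L/(2\gamma).$$

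1. Take $\lceil V/\varepsilon^2\rceil$ new blocks. For each, let $J_l=[\hat P_{m_l}-\delta_l,\hat P_{m_l}+\delta_l]$ for $1\le l<L$, and let $J_L=\{\hat P_{m_L}\}$. Let $\sigma$ be the first $l<L$ with $|\hat P_{m_l}-g(X)|>\delta_l/\gamma$, or $L$ if there is none.
2. Draw an independent integer $G\ge0$ with $\Pr(G\ge l)=2^{-l}$ and interview up to level $\min(G,\sigma)$. If $\varepsilon<1/n$, also draw an independent $W\sim\mathrm{Ber}(1/n)$ and enumerate the block when $W=1$. Otherwise set $W=0$.
3. Let $J^\circ=J_\sigma$ if $\sigma<L$ and $P\in J_\sigma$, and let $J^\circ=\{P\}$ otherwise. For $\theta,\theta'\in\Theta$ put
$$F(J)=1\{J\subset[\theta'(X),\theta(X))\}-1\{J\subset[\theta(X),\theta'(X))\},\qquad F(J_0)=0,$$
$$Z(\theta,\theta')=(Y-T)\Big[\sum_{l=1}^{\min(G,\sigma)}2^l\{F(J_l)-F(J_{l-1})\}+nW\{F(J^\circ)-F(J_\sigma)\}\Big].$$
4. Let $\hat\theta\in\Theta$ minimize $\sup_{\theta'\in\Theta}\mathbb P_NZ(\theta,\theta')$ to within $\varepsilon$.
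5. Return $g^+(x)=\hat\theta(x)$ if $|\hat\theta(x)-g(x)|\le w$. Otherwise return $g^+(x)=\hat\theta(x)+24\gamma\{g(x)-\hat\theta(x)\}$.

The interval $J^\circ$ enters $Z$ only when the block has been enumerated, so $Z$ is observable.

To describe what one wave achieves, fix $\theta^\circ\in\Theta$. With $u=\theta^\circ(x)$, define
$$\phi_x(z)=\int_u^z(\nu_x)_+\ \text{ for }z\ge u,\qquad\phi_x(z)=\int_z^u(\nu_x)_-\ \text{ for }z<u.$$
By (A3), $\phi_x$ is convex and nonnegative. Moreover $\phi_x(u)=0$ and $\rho_x(z)\le\rho_x(u)+\phi_x(z)$.

**Lemma 3.2 (Contraction Lemma).** *Algorithm 1 uses at most $CV\log^2(3\omega)/(\eta\varepsilon^2)$ interviews in expectation. There is a random function $t\ge0$ such that, for a new block,*
$$E\,t(X)\le2\Gamma^2\mathcal E(\theta^\circ)+C\varepsilon\log(3\omega),$$
*and with the following property. For every $x$ and every $a\in[0,1]$ with $|a-g(x)|\le w/2$,*
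$$g^+(x)=(1-\kappa)z+\kappa a\quad\text{for some }\kappa\in[0,\eta]\text{ and }z\in[0,1]\text{ with }\phi_x(z)\le4t(x).$$

Thus a wave shrinks the inherited error by the factor $\eta$, at a price of $1/\eta$ in interviews. The full survey runs Algorithm 1 with factors satisfying $\eta_{j-1}=\eta_j^3$, as specified in Section B.4.

### 3.3 Theoretical Properties

The first theorem describes surveys with a fixed take, such as the DHS.

**Theorem 3.1.** *Let $N\ge3V$. Then $\mathcal R(N,n)\asymp(V/N)^{1/2}$, and for $1\le m\le n/2$,*
$$\mathcal R(N,m)\asymp\sqrt{\frac VN}+\frac1m+\frac1{\sqrt{m\log(N/V)}}.$$
*Consequently $\mathcal R_{\rm fix}(B)\asymp(D_{\rm fix}/b)^{1/2}$, where $D_{\rm fix}=\min\{n,(b/\log b)^{1/2}\}$.*

The term $1/m$ reflects a failure of identification and remains with infinitely many blocks. Reaching it requires exponentially many blocks in $m$. Treating the sampled households as the whole block can leave an excess risk of order $m^{-1/2}$; see Section A.2.

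For the main theorem, let
$$D_r=\min\{n^{1/(3^r-1)},\,b^{1/3^r}\},\qquad\lambda=\log\{8\min(n,b)\}.$$

**Theorem 3.2.** *For all $n\ge2$, $V\ge1$, $b\ge3$ and $r\ge1$,*
$$c\sqrt{\frac{\max(1,D_r/r)}{b}}\ \le\ \mathcal R_r(B)\ \le\ C\lambda^3\sqrt{\frac{D_r}b},$$
*and $\mathcal R_\infty(B)\ge cb^{-1/2}$. The lower bounds hold even if the treatment is randomized with known $e(s\mid x)=1/(n+1)$. Without assuming $\theta^*\in\Theta$, the survey giving the upper bound satisfies*
$$E\,\mathcal E(\hat\theta)\le17\Gamma^2\inf_{\theta\in\Theta}\mathcal E(\theta)+C\lambda^3\sqrt{D_r/b}.\tag{4}$$

Since $D_r\le e$ once $3^r\ge1+\lambda$, the bounds agree up to a power of $\lambda$, uniformly in $r$. Order $\log\log\min(n,b)$ waves are therefore necessary and sufficient to bring the design effect down to a power of $\lambda$.

The procedure uses $X$ only through the values $\theta(X)$. So $X$ may contain confounders that are never recorded, such as characteristics of unsampled households. Provided (A2) holds given the full $X$, their cost is the approximation term in (4).

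**Corollary 3.1.** *Every rule satisfies $|\mathcal E_{\rm Ber}(\theta)-\mathcal E(\theta)|\le1/(2\sqrt n)$. Suppose $n\ge Cb$, and use the OMAR and excess risk of Park et al. (2021). Then the minimax risk is of order $(b\log b)^{-1/4}$ for fixed-take surveys. For $r$-wave surveys it is $b^{-(1-3^{-r})/2}$ up to logarithmic factors.*

Lemma 3.1 needs only that the response cross the target once. The gain from extra waves needs more.

**Proposition 3.1.** *Suppose there are no covariates, so that $V=1$. Weaken (A3) to the condition that $\nu\le0$ below some point and $\nu\ge0$ above it. Then every sequential survey has worst-case excess risk at least $c(D_1/b)^{1/2}$.*

## 4 Discussion

Large blocks are a polynomial obstacle to learning the OMAR under the usual survey design, and only a logarithmic one under a design with a few waves. Randomizing the take already reduces the design effect from $n$ to $\sqrt n$. A pilot wave reduces it further to $n^{1/8}$.

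We note three limitations. First, the constants are not optimized, a logarithmic gap remains in Theorem 3.2, and step 4 of Algorithm 1 may be computationally hard for some classes. The results compare rates and do not give a field protocol at the sample sizes of the Senegal DHS. Second, the dependence on finite $n$ is established for fixed-number allocations. For Bernoulli allocations our bounds carry an additive error of order $n^{-1/2}$. Third, we count only interviews and assume a common block size, an unlimited list of blocks, and overlap at all coverage levels. A bounded charge for visiting a block changes only the constants, but large travel costs would favor larger takes.

# Supplementary Material

Section A gives two details omitted above, and Section B contains the proofs.

## A Details of the Main Paper

### A.1 Separating the Outcome from the Treatment Counts

Take $Y$ from the first household interviewed. Then insert that household at an independent uniform position in the sequence of the other $n-1$ households. The resulting ordering is uniform and independent of which household came first, and its first $m$ entries require at most $m$ further interviews.

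Given the block, $Y$ has mean $\bar Y$ and is independent of $(K_m)_m$, whose law depends only on $S$. This proves (2).

### A.2 Treating the Sample as the Block

Let $n\to\infty$ with $P$ uniform, response $1(P\ge1/2)$ and $T=1/4$. An analysis that treats $m$ sampled households as the block targets the curve $\alpha\mapsto\Pr(P'\ge1/2)$, where $K\sim\mathrm{Bin}(m,\alpha)$ and $P'\mid K\sim\mathrm{Beta}(K+1,m-K+1)$.

At $\alpha=1/2+t/\sqrt m$, this curve tends to $\Phi(\sqrt2t)$ as $m\to\infty$, where $\Phi$ is the standard normal distribution function. The resulting rule falls short of the threshold by about $0.48/\sqrt m$ and has excess risk about $0.12/\sqrt m$.

## B Proof of Lemmas and Theorems

### B.1 Useful Lemmas

We use three standard facts.

**(F1)** A class of sets of VC dimension at most $V$ picks out at most $(eM/V)^V$ subsets of $M\ge V$ points. Its $L_1(Q)$ covering number at radius $u\le1$ is at most $(C/u)^{CV}$ for every probability measure $Q$. The products $f$ of its indicators with a fixed function bounded by one satisfy $E\sup_f|\mathbb P_Nf-Ef|\le C\sqrt{V/N}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

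**(F2)** Suppose a class satisfies $|f|\le M$ and $Ef^2\le s^2\le M^2$. Suppose its $L_2(Q)$ covering number at radius $uM$ is at most $(A/u)^v$ for all $Q$ and $u\le1$, where $A\ge e$ and $v\ge1$. With $H=v\log(AM/s)$,
$$E\sup_f|\mathbb P_Nf-Ef|\le C\{s\sqrt{H/N}+MH/N\}$$
(Chernozhukov et al., 2014, Corollary 5.1).

**(F3)** For each $d\ge1$, the Jackson kernel is an even nonnegative trigonometric polynomial of degree at most $d$ with integral one. Its mass outside $[-t,t]$ is at most $C(1+dt)^{-2}$. Every trigonometric polynomial $f$ of degree $d$ satisfies $\|f'\|_\infty\le d\|f\|_\infty$ (DeVore and Lorentz, 1993, Chapters 4 and 7).

In the next two lemmas, $S$ is uniform on $\{0,\dots,n\}$.

**Lemma B.1.** *Let $m\le n/2$ and $K=K_m$.*

*(a) For $k\le m/2$, each polynomial $q(S)$ of degree at most $k$ equals $E\{Q(K)\mid S\}$ for a unique polynomial $Q$ of degree at most $k$, and $\|Q(K)\|_2^2\le e^{3k^2/m}\|q(S)\|_2^2$.*

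*(b) If $\Delta(S)$ is orthogonal to all polynomials of degree at most $k$, then $\|E(\Delta\mid K)\|_2^2\le e^{-k^2/(6m)}\|\Delta\|_2^2$. The left side is zero if $k=m$.*

*Proof.* We use the polynomial diagonalization argument of Diaconis et al. (2008). The treatments in random order form a Pólya urn sequence, so $K$ is uniform on $\{0,\dots,m\}$. With $s^{(j)}$ and $(s)_j$ denoting falling and rising factorials,
$$E(K^{(j)}\mid S)=S^{(j)}\frac{m^{(j)}}{n^{(j)}},\qquad E\{(S+1)_j\mid K\}=(K+1)_j\frac{(n+2)_j}{(m+2)_j}.$$
These two conditional expectation operators are adjoint and do not raise degrees. Their singular functions are therefore the orthonormal polynomials. The squared singular values vanish for $j>m$. For $j\le m$ they are the products of the two leading coefficients:
$$\zeta_j=\prod_{i=1}^j\frac{(1-x_i)(1+y_i)}{(1+x_i)(1-y_i)},\qquad x_i=\frac i{m+1},\quad y_i=\frac i{n+1}\le\frac23x_i.$$
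Each factor is at most $e^{-2(x_i-y_i)}$, and it is at least $e^{-3x_i}$ when $x_i\le1/2$. Multiplying gives both claims. ∎

**Lemma B.2.** *For $1\le k\le n/2$ there are non-decreasing $\nu_0,\nu_1:\{0,\dots,n\}\to[-1/4,1/4]$ whose difference is orthogonal to all polynomials of degree at most $k$, and whose excess risks satisfy $\rho_0(z)+\rho_1(z)\ge c/k$ for every $z$.*

*Proof.* We first find a real polynomial $\sum_{i=0}^Ma_ix^i$, divisible by $(1-x)^{k+2}$, with
$$M\le\min(3k,n+1),\qquad\sum_i|a_i|\le C,\qquad\max_i|a_i|\ge c.$$
For $k$ below a large constant, $(1-x)^{k+2}$ itself works.

For larger $k$, put $d=\lceil(k+2)/12\rceil$, so that $20d\le2k\le n$. Let $\psi(t)=\{\sin^2(t/2)-5/6\}_+$ and let $\psi_d$ be its convolution with the Jackson kernel. Then $\|\psi-\psi_d\|_\infty\le C/d$ and $\|\psi_d'\|_\infty\le C$. The function
$$H(t)=\Pr[\mathrm{Bin}\{9d,\sin^2(t/2)\}\ge6d]$$
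is a trigonometric polynomial of degree $9d$ with a zero of order $12d$ at the origin. On the support of $\psi$, Hoeffding's inequality gives $1-H\le e^{-d/2}$. Hence $\|\psi_d(1-H)\|_\infty\le C/d$, and by (F3) this product has bounded derivative.

So $f=\psi_dH$ and $f'$ are bounded. By Parseval and Cauchy–Schwarz, the Fourier coefficients of $f$ have bounded absolute sum. Its constant coefficient is the mean of $\psi$ plus $O(1/d)$. Shifting the coefficients by $10d$ gives the required polynomial, with $M=20d$.

The partial sums $d_i=a_0+\dots+a_i$, for $i<M$, have a generating function divisible by $(1-x)^{k+1}$. They therefore annihilate polynomials in $i$ of degree at most $k$. Let $\ell=\lfloor(n+1)/M\rfloor$, and set $\Delta(s)=d_{\lfloor s/\ell\rfloor}$ for $s<M\ell$ and zero otherwise. Then $\Delta$ has the required orthogonality, and its supremum and total variation are bounded. It equals a constant of magnitude at least $c$ on some interval $I$ of $\ell\ge cn/k$ integers.

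Write $\Delta=\nu_1-\nu_0$ by the Jordan decomposition, choosing the additive constant so that $\nu_1=\Delta/2=-\nu_0$ on $I$. Rescale both functions by a small constant. On $I$, one is at least $c$ and the other is at most $-c$. The first has excess risk at least $c$ times the length of $I/(n+1)$ to the left of $z$. The second has at least $c$ times the length to the right. ∎

**Laws used in the lower bounds.** We take $T=1/2$. An independent thinning of the outcome or its complement converts this to any other $T$, multiplying excess risks by $2\min(T,1-T)$.

For a function $|\nu|\le1/4$ on $\{0,\dots,n\}$, let $\mathsf P_\nu$ be the following law. The count $S$ is uniform, the treated set is uniform given $S$, and all households share one outcome $Y\sim\mathrm{Ber}\{1/2+\nu(S)\}$. For a visited block $i$, let $\pi_i(\nu)$ be the posterior mean of $\nu(S)$ given only its observed treatments. For an unvisited block set $\pi_i(\nu)=0$.

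**Lemma B.3.**

*(a) For any survey with finite expected cost under $\mathsf P_\nu$, the laws of the data satisfy $\mathrm{KL}(\mathsf P_\nu\|\mathsf P_{\nu'})\le C\,E_\nu\sum_i\pi_i(\nu-\nu')^2$.*

*(b) Given the earlier waves, the law under $\mathsf P_\nu$ of one block's record at the end of a wave has density in $[1/3,3]$ relative to its law under $\mathsf P_0$.*

*(c) Let $\Delta_1,\Delta_2,\dots$ be supported on disjoint intervals of $\ell\ge\sqrt n$ integers in $[n/4,3n/4]$. Suppose each sums to zero and is bounded by $h$. After $m$ interviews in block $i$, we have $\sum_t\pi_i(\Delta_t)^2\le Cm(h\ell/n)^2$.*

*Proof.* The likelihood relative to $\mathsf P_0$ is a product over blocks of the factors $1+2(2Y_i-1)\pi_i(\nu)\in[1/2,3/2]$. The density in (b) is a ratio of two such factors.

For (a), let $M_i\in[1/3,3]$ be the factor for $\nu'$ divided by the factor for $\nu$. Blocks are independent, so under $\mathsf P_\nu$ it is a bounded martingale as interviews proceed. Its final value has mean one. Hence
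$$E_\nu(-\log M_i)=E_\nu(M_i-1-\log M_i)\le CE_\nu(M_i-1)^2\le CE_\nu\pi_i(\nu-\nu')^2.$$
We may sum over $i$ because the expected number of visited blocks is finite.

For (c), if $m>n/2$ then $\sum_t|\pi_i(\Delta_t)|\le h\le h\ell\sqrt{2m}/n$. If $1\le m\le n/2$, the posterior mass at $s$ is, with $p=s/n$,
$$\frac{m+1}{n+1}\cdot\frac{\Pr\{\mathrm{Bin}(m,p)=K_m\}\Pr\{\mathrm{Bin}(n-m,p)=s-K_m\}}{\Pr\{\mathrm{Bin}(n,p)=s\}}.$$
By Stirling's formula this is at most $C\sqrt m/n$ on $[n/4,3n/4]$. The mass function is proportional to $\binom s{K_m}\binom{n-s}{m-K_m}$, so it is log-concave. Its oscillations on the disjoint intervals therefore sum to at most $C\sqrt m/n$. Since each $\Delta_t$ sums to zero, $\sum_t|\pi_i(\Delta_t)|\le Ch\ell\sqrt m/n$. ∎

**Reduction to one covariate value.** Let $X$ be uniform on $V$ points, and draw the curve $\nu$ at each point independently from a finite prior. Let $\Theta$ consist of all the resulting OMARs; its pseudo-dimension is at most $V$.

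At least half the points receive at most $2b$ interviews in expectation under the prior. For such a point, regard everything at the other points as auxiliary randomness. This gives a survey without covariates and with the same number of waves. The excess risk is an average over points, so it suffices to bound the Bayes risk of a covariate-free survey with prior expected cost at most $2b$. In a fixed-take survey, each point receives $N/V$ blocks in expectation.

As a first application, take $\nu\equiv\pm h$ with equal probabilities. The two excess risks sum to $h$. By Lemma B.3(a), the divergence is at most $Ch^2$ times the expected number of visited blocks. Le Cam's two-point bound gives, for all $r\le\infty$ and $m\le n$,
$$\mathcal R_r(B)\ge cb^{-1/2},\qquad\mathcal R(N,m)\ge c\min\{1,(V/N)^{1/2}\}.\tag{5}$$

### B.2 Proof of Theorem 3.1

Put $N'=N/V$.

*Lower bound.* Use the two curves of Lemma B.2 with $k=\min[m,\lceil\{6m\log(C_1N')\}^{1/2}\rceil]$. By Lemmas B.3(a) and B.1(b), their divergence at one covariate value is at most $C/C_1$. For large $C_1$, the two-point bound gives $\mathcal R(N,m)\ge c/k$. Combine this with (5).

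*Upper bound.* By Lemma 3.1, it suffices to find an observable empirical loss whose uniform distance from $\mathcal L$ has expectation at most $\xi$, where $\xi$ has the claimed order. Its approximate minimizer then satisfies
$$E\,\mathcal E(\hat\theta)\le\Gamma^2\inf_\Theta\mathcal E+C\xi.\tag{6}$$
For $m=n$, the coverage $P$ is observed, and (F1) gives $\xi=CN'^{-1/2}$.

For $m\le n/2$, we may assume that $(Y,K)=(Y,K_m)$ is observed. This is because $m=1$ is trivial and replacing $m$ by $m-1$ changes only constants. Substituting $\hat P_m$ for $P$ gives $\xi=C(N'^{-1/2}+m^{-1/2})$ by (3) and (F1). Let
$$k=\lfloor\min\{m/2,(m\log N'/12)^{1/2}\}\rfloor.$$
The substitution already suffices unless $m<N'$ and $k\ge\sqrt m$, which we now assume.

Round all rules up to multiples of $1/k$. This changes risks by $O(1/k)$ and does not increase the pseudo-dimension. Convolving $1\{(1+\cos t)/2<z\}$ with the Jackson kernel gives a polynomial $q_z$ of degree at most $k$ with
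$$|q_z(p)-1(p<z)|\le C(1+k|p-z|)^{-2},\qquad p\in[0,1].$$
For uniform $S$, it follows from (3) that
$$\|q_z(S/n)-1(P<z)\|_1\le C/k,\qquad\|q_z(K/m)-1(P<z)\|_1\le C/\sqrt m.$$
Both differences are bounded, so their $L_2$ norms are at most $Cm^{-1/4}$.

By Lemma B.1(a), choose $Q_z$ with $E\{Q_z(K)\mid S\}=q_z(S/n)$. Our loss is $(Y-T)Q_{\theta(X)}(K)$. The polynomial $Q_z(K)-q_z(K/m)$ has a conditional mean of norm at most $Cm^{-1/4}$. By the same lemma its own norm is at most $Cs$, where $s=N'^{1/8}m^{-1/4}$. Since $K$ is uniform, its supremum is at most $C\sqrt m\,s$.

Now return to a general law satisfying (A2). Given $X$, the variable $(Y-T)\{Q_z(K)-1(P<z)\}$ has mean $O(1/k)$, second moment at most $Cs^2$, and magnitude at most $C\sqrt m\,s$. By (F1), the rounded rules take at most $(eNk/V)^V\le(eN'^2)^V$ vectors of values on the sample. Apply Bernstein's inequality and a union bound conditionally on the covariates, and add the bound (F1) for the ideal loss. This gives
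$$\xi\le C\Big\{N'^{-1/2}+\frac1k+s\sqrt{\frac{\log N'}{N'}}+\frac{\sqrt m\,s\log N'}{N'}\Big\}.$$
As $m<N'$, the last two terms are at most $Cm^{-1/2}N'^{-1/8}\log N'\le C(m\log N')^{-1/2}$.

*Optimizing the take.* Let $m^*=\lceil(b/\log b)^{1/2}\rceil$. Choose $m=m^*$ if $m^*\le n/2$, and $m=n$ otherwise. This attains $C(D_{\rm fix}/b)^{1/2}$, the case of bounded $b$ being trivial. Conversely, (5) gives the matching lower bound when $m\ge\min(m^*,n/2)$ or $N<3V$. In the remaining case the risk is at least $c(m^*\log b)^{-1/2}$. ∎

### B.3 Proof of Lemma 3.2

Let $\mathcal A$ be the event that $|\hat P_{m_l}-P|\le\delta_l$ for all $1\le l\le L$. Since $4^L\le4\omega$, (3) gives
$$\Pr(\mathcal A^c)\le2L(3\omega)^{-4}\le1/(4\omega)\le\delta_L^2.$$

*Step 1: Cost.* On $\mathcal A$, the event $\sigma\ge l\ge2$ forces $|P-g(X)|\le4\delta_l/\gamma$. Thus $\Pr(\sigma\ge l)\le C\delta_l/\eta$ for every $l$. A block's expected cost is at most
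$$2+\sum_{l=1}^Lm_l2^{-l}\Pr(\sigma\ge l)\le C\log^2(3\omega)/\eta.$$

*Step 2: Bias.* Let $\Lambda(\theta,\theta')=E\{\nu_X(P)F(J^\circ)\}$. Averaging over $G$ makes the sum in $Z$ telescope to $F(J_\sigma)$. If $\varepsilon<1/n$, averaging over $W$ and using (2) gives $EZ=\Lambda$.

If $\varepsilon\ge1/n$, then $\omega\ge1/\varepsilon$, so $\Pr(\mathcal A^c)\le\varepsilon$. On $\mathcal A$, the intervals $J_\sigma$ and $J^\circ$ can differ only if $\sigma=L$ and $m_L<n$. In that case $\omega=\varepsilon^{-2}$ and $\delta_L\le\varepsilon$. Their values of $F$ then differ only if $P$ is within $\varepsilon$ of $\theta(X)$ or $\theta'(X)$. In all cases $|EZ-\Lambda|\le C\varepsilon$.

*Step 3: Uniform deviation.* Let $d_l=1(l\le\sigma)\{F(J_l)-F(J_{l-1})\}$, so that $|d_l|\le1$. For $l\ge2$, on $\mathcal A$, it vanishes unless $P$ is within $4\delta_l$ of $\theta(X)$ or $\theta'(X)$. Hence $\Pr(d_l\ne0)\le C\delta_l$ for every $l$, and
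$$E\Big\{\sum_l2^l1(G\ge l)d_l\Big\}^2\le2\sum_{l\le l'}2^l\Pr(d_{l'}\neq0)\le CL.$$
The term containing $W$ occurs only when $\omega=n$. It vanishes on $\mathcal A$, so its second moment is at most $n\Pr(\mathcal A^c)\le1$. Therefore $EZ^2\le CL$, and $|Z|\le M:=5\min(\omega,1/\varepsilon)$.

The variable $Z$ depends on $(\theta,\theta')$ only through the indicators $1\{y<\theta(X)\}$ and $1\{y<\theta'(X)\}$ at $2L+2$ or fewer endpoints $y$. Apply (F1) to the law of $X$ together with a uniformly chosen endpoint. This verifies the covering condition of (F2) with $A=CL$ and $v=CV$. Taking $s^2=\min(CL,M^2)$ in (F2) and adding the bias gives
$$E\xi\le C\varepsilon\log(3\omega),\qquad\xi:=\sup_{\theta,\theta'}|\mathbb P_NZ(\theta,\theta')-\Lambda(\theta,\theta')|.$$

*Step 4: The selected rule.* If $\sigma<L$ and $P\in J_\sigma$, the stopping rule gives $|P-g(X)|>(1/\gamma-1)\delta_\sigma>2w$. Consequently, in every case,
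$$P\in J^\circ\subset[P-\beta_X(P),P+\beta_X(P)],\qquad\beta_x(p)=3\gamma|p-g(x)|\,1\{|p-g(x)|>2w\}.$$
Call $p$ *resolved* if $[p-\beta_x(p),p+\beta_x(p)]$ lies strictly between $\theta^\circ(x)$ and $\theta(x)$. Let $t_\theta(x)$ be the integral of $|\phi_x'|$ over the resolved points.

In $\Lambda(\theta,\theta^\circ)$, every resolved value of $P$ is counted, and no value outside the interval between the two rules is counted. Negative contributions come only from values between $\theta^\circ(X)$ and $\theta^*(X)$. Thus
$$\Lambda(\theta,\theta^\circ)\ge\Gamma^{-1}Et_\theta(X)-\Gamma\mathcal E(\theta^\circ).\tag{7}$$
By antisymmetry, $\Lambda(\theta^\circ,\theta)\le\Gamma\mathcal E(\theta^\circ)$ for all $\theta$. The definition of $\hat\theta$ then gives
$$\Lambda(\hat\theta,\theta^\circ)\le\sup_\theta\mathbb P_NZ(\theta^\circ,\theta)+\varepsilon+\xi\le\Gamma\mathcal E(\theta^\circ)+\varepsilon+2\xi.$$
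With (7), this proves the stated bound for $t=t_{\hat\theta}$.

*Step 5: Geometry.* Fix $x$ and drop it from the notation. Put $u=\theta^\circ(x)$, $v=\hat\theta(x)$, $s=|v-g|$ and $d=|v-u|$. Let $y_0=0$ if $s\le w$, and $y_0=6\gamma s$ otherwise. We claim that some $z$ satisfies
$$\phi(z)\le4t,\qquad|z-v|\le4y_0.\tag{8}$$
If $d\le4y_0$, take $z=u$.

Otherwise, assume by symmetry that $v>u$, and consider $p=v-y$ with $y_0<y<d/2$. If $s>w$, then $\beta(p)\le3\gamma(s+y)<y$. If $s\le w$, then $\beta(p)=0$ for $y\le w$, and $\beta(p)\le6\gamma y<y$ for $y>w$. So all these points are resolved. They fill at least the last quarter of $[u,v-y_0]$, on which $\phi'$ is nonnegative and non-decreasing. Hence $z=v-y_0$ satisfies (8).

If $s\le w$, then $g^+=v=z$ and we take $\kappa=0$. If $s>w$, orient the line so that $g>v$. Then $g^+=v+24\gamma s$, and (8) gives
$$0\le g^+-z\le48\gamma s,\qquad a-z\ge s-w/2-24\gamma s\ge s/4.$$
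Therefore $\kappa=(g^+-z)/(a-z)$ lies in $[0,192\gamma]=[0,\eta]$. ∎

### B.4 Proof of the Upper Bound in Theorem 3.2

Let $b_0=b/(C_1\lambda^2\log\lambda)$ for a large constant $C_1$. If $b_0<1$, then (4) follows from $\mathcal E\le1$. Otherwise let $\tilde D_r\le D_r$ be $D_r$ with $b_0$ in place of $b$.

We have $\tilde D_{j+1}\ge\tilde D_j^{1/4}$. So we may reduce $r$ until either $r=1$ or $\tilde D_r\ge2$, increasing $\tilde D_r$ by a factor of at most 16. After this reduction $r\le C\log\lambda$. Write $D=\tilde D_r$.

Start from $g_0\equiv1/2$. Obtain $g_j$ from $g_{j-1}$ by Algorithm 1 with
$$\eta_j=D^{-3^{r-j}},\qquad\varepsilon_j=(b_0\eta_j)^{-1/2}\le1,$$
and output $g_r$. By Lemma 3.2, the expected cost is at most $CrVb_0\lambda^2\le B$ when $C_1$ is large. Direct calculation gives
$$\varepsilon_j\prod_{i>j}\eta_i=(D/b_0)^{1/2},\qquad\prod_{i=1}^r\eta_i=D^{-(3^r-1)/2}=\max(\varepsilon_r,n^{-1/2}).\tag{9}$$
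The last quantity is at most $2\delta_L$, where $L$ is the top level of wave $r$. So the radius $w_r$ of that wave satisfies $\eta_1\cdots\eta_{r-1}\le w_r/2$.

Fix $\theta^\circ\in\Theta$ and $x$, and let $t_j$ be the function given by Lemma 3.2 in wave $j$. Set $a_0=\theta^\circ(x)$. For $j<r$, apply the lemma with $a=g_{j-1}(x)$ to write
$$g_j(x)=(1-\kappa_j)z_j+\kappa_jg_{j-1}(x),$$
and define $a_j=(1-\kappa_j)z_j+\kappa_ja_{j-1}$. By induction and convexity,
$$|g_j(x)-a_j|\le\eta_1\cdots\eta_j,\qquad\phi_x(a_j)\le4t_j(x)+\eta_j\phi_x(a_{j-1}).$$
In particular $|g_{r-1}(x)-a_{r-1}|\le w_r/2$. In the last wave we may therefore apply the lemma with $a=a_{r-1}$, which yields
$$\phi_x\{g_r(x)\}\le4\sum_{j=1}^rt_j(x)\prod_{i>j}\eta_i.$$
The products sum to at most 2. Taking expectations and using (9),
$$E\,\mathcal E(g_r)\le(1+16\Gamma^2)\mathcal E(\theta^\circ)+Cr\lambda(D/b_0)^{1/2}.$$
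The last term is at most $C\lambda^2(\log\lambda)^{3/2}(D_r/b)^{1/2}$, for the original value of $r$. This proves (4). ∎

### B.5 Proof of the Lower Bound in Theorem 3.2

By (5) we may assume $D_r\ge1152$. By the reduction in Section B.1, it suffices to consider a covariate-free survey with prior expected cost at most $2b$.

*Step 1: Scales.* Let $H$ be the largest multiple of 8 not exceeding $D_r/144$. Put $M_j=H^{3^{r-j}}/8$ for $1\le j\le r$, and $M_{r+1}=12$. Then
$$\Pi:=\prod_{j=1}^r8M_j=H^{(3^r-1)/2}\le\min\{\sqrt n/144,(b/H)^{1/2}\}.$$
Choose integers $\ell_0,\dots,\ell_{r+1}$ with $\ell_{j-1}=3M_j\ell_j$ and $n/8\le\ell_0\le n/4$. This is possible because $36\Pi\le n/4$, and it gives $\ell_r\ge n/(8\Pi)\ge\sqrt n$.

Put $h_j=2^{-j}h_0$ and $\epsilon_j=h_j\ell_j/n$. Choose $h_0$ so that $\epsilon_r=c_0\{H/(rb)\}^{1/2}$, where $c_0$ is a small constant. Then $h_0\le8\Pi\epsilon_r\le8c_0\le1/4$. The numbers $\psi_j=rb\epsilon_j^2/M_j$ satisfy
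$$\psi_r=8c_0^2,\qquad\psi_{j-1}=\frac{36}{64}\psi_j\quad(2\le j\le r).\tag{10}$$

*Step 2: The prior.* Fix an interval $I_0$ of $\ell_0$ integers in $[n/4,3n/4]$. For $1\le j\le r+1$, divide the middle third of $I_{j-1}$ into $M_j$ intervals of length $\ell_j$, and choose $I_j$ uniformly among them.

Let $\nu_0$ equal $-h_0$ to the left of $I_0$, zero on $I_0$, and $h_0$ to its right. Obtain $\nu_j$ by changing $\nu_{j-1}$ on $I_{j-1}\setminus I_j$. Use a negative constant on the left part and a positive constant on the right part, such that the change sums to zero and the larger magnitude is $h_{j-1}$.

The lengths of the two parts differ by a factor of at most two, so the smaller magnitude is at least $h_j$. Thus $\nu_j$ is non-decreasing, vanishes on $I_j$, and has magnitude at least $h_j$ elsewhere. The true curve is $\nu_{r+1}$.

*Step 3: Truncating the cost.* Let $\mathcal F_i$ be generated by all auxiliary randomness and the answers from the first $i$ waves. Define the planned cost at wave $i$ as the conditional expectation, under $\mathsf P_0$ and given $\mathcal F_{i-1}$, of the cumulative cost through wave $i$. Here $\mathsf P_0$ is the law with the zero curve.

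By Lemma B.3(b), the planned cost is at most three times the conditional expected total cost under the prior. By Doob's inequality, the probability that it ever exceeds $60b$ is at most $1/10$. Cancel the first wave for which it does, and all later waves. We analyze this truncated survey.

*Step 4: One scale per wave.* Let $\mathsf Q_j$ be the joint law of all the intervals and the data when the data are generated from $\nu_j$. Let $\alpha_j$ be the total variation distance between $\mathsf Q_j$ and $\mathsf Q_{j+1}$, restricted to the intervals and $\mathcal F_j$. Clearly $\alpha_0=0$. We claim that
$$\alpha_j\le\alpha_{j-1}+C\psi_j^{1/3},\qquad1\le j\le r.\tag{11}$$

For fixed intervals and $i\le j$, put
$$\Psi_{ij}=E_0\Big\{\sum_{\text{blocks}}\pi(\nu_{j+1}-\nu_j)^2\ \text{ at the end of wave }i\ \Big|\ \mathcal F_{i-1}\Big\},$$
with $\Psi_{ij}=0$ for a cancelled wave. The function $\nu_{j+1}-\nu_j$ is supported on $I_j$, sums to zero, and is bounded by $h_j$.

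Under $\mathsf Q_{j-1}$, the position of $I_j$ within $I_{j-1}$ is independent of the data, the earlier intervals and the later relative positions. Averaging over its $M_j$ values and applying Lemma B.3(c) gives $E_{\mathsf Q_{j-1}}\sum_{i\le j}\Psi_{ij}\le C\psi_j$. The event $\mathcal B=\{\sum_{i\le j}\Psi_{ij}>\psi_j^{2/3}\}$ is determined by the intervals and $\mathcal F_{j-1}$. By Markov's inequality,
$$\mathsf Q_j(\mathcal B)\le\alpha_{j-1}+C\psi_j^{1/3}.$$

Now fix the intervals. Stop the survey after wave $j$, or just before the first wave at which the running sum of the $\Psi_{ij}$ exceeds $\psi_j^{2/3}$, whichever comes first. For this stopped survey, the final value of $\sum\pi(\nu_{j+1}-\nu_j)^2$ is at most the sum of its values at the ends of the executed waves. By Lemma B.3(b), its expectation under $\mathsf P_{\nu_j}$ is at most $3\psi_j^{2/3}$.

Lemma B.3(a) and Pinsker's inequality then bound the total variation distance between the two laws of the stopped survey by $C\psi_j^{1/3}$. Off $\mathcal B$, the stopped and unstopped surveys agree through wave $j$. Hence every event $\mathcal C$ determined by the intervals and $\mathcal F_j$ satisfies
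$$\mathsf Q_j(\mathcal C)\le\mathsf Q_j(\mathcal B)+\mathsf Q_{j+1}(\mathcal C\setminus\mathcal B)+C\psi_j^{1/3}.$$
This proves (11).

*Step 5: Conclusion.* By (10) and (11), $\alpha_r\le Cc_0^{2/3}\le1/4$ for small $c_0$. Identify each integer $s$ with the coverage interval $[s,s+1)/(n+1)$.

Under $\mathsf Q_r$, the output is independent of the position of $I_{r+1}$ within $I_r$. Any output is at distance less than $\ell_{r+1}/(n+1)$ from at most three of the twelve candidates. So it is at least that far from $I_{r+1}$ with probability at least $3/4$. This probability is at least $1/2$ under $\mathsf Q_{r+1}$, and at least $2/5$ for the untruncated survey. On that event the excess risk is at least
$$\frac{h_{r+1}\ell_{r+1}}{n+1}\ge\frac{\epsilon_r}{144}\ge c\sqrt{\frac{D_r}{rb}}.\qquad∎$$

### B.6 Proof of Corollary 3.1

Let $\Phi_x(z)=\int_0^z\nu_x$, which is convex and 1-Lipschitz. Let $S'\sim\mathrm{Bin}(n+1,z)$. The identity
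$$\int_0^z\Pr\{\mathrm{Bin}(n,p)=s\}\,dp=\frac{\Pr(S'>s)}{n+1}$$
shows that the Bernoulli counterpart of $\Phi_x(z)$ is $E\Phi_x\{S'/(n+1)\}$. It exceeds $\Phi_x(z)$ by an amount in $[0,1/(2\sqrt n)]$, which proves the first claim.

If $\Theta$ contains the Bernoulli OMAR, then $\inf_\Theta\mathcal E\le1/(2\sqrt n)$. The upper bounds follow from (4) and (6). For the lower bounds, enlarge the class on $V$ points to include the Bernoulli OMARs; its pseudo-dimension remains at most $V$. All our lower bounds are at least $cb^{-1/2}$, so they absorb the error $1/(2\sqrt n)$ when $n\ge Cb$ with $C$ large. ∎

### B.7 Proof of Proposition 3.1

By (5) we may assume that $D_1$ is large. Choose an even $\ell\asymp n/D_1$ with $\ell\ge\sqrt n$, and $M\asymp D_1$ disjoint intervals $I_t$ of length $\ell$ in $[n/4,3n/4]$. Let $\nu_t$ equal $-h$ on the first half of $I_t$, $h$ on the second half, and zero elsewhere. Take $h=c_0(D_1^3/b)^{1/2}\le c_0$.

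By Lemma B.3(a) and (c), every sequential survey satisfies
$$\frac1M\sum_t\mathrm{KL}(\mathsf P_0\|\mathsf P_{\nu_t})\le\frac{Cb(h\ell/n)^2}M\le Cc_0^2.$$
By Pinsker's inequality, the probability under $\mathsf P_{\nu_t}$ that the output falls in the coverage interval of $I_t$, averaged over $t$, is at most $1/M+Cc_0\le1/2$. Outside that interval the excess risk is $h\ell/\{2(n+1)\}\ge c(D_1/b)^{1/2}$. ∎
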